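# Locating the Spurious Optima of Total Variation Regularization via the Confusion Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Total variation regularization learns a noise transition matrix by choosing the most distinguishable predictions among all models that fit the noisy labels. With anchor points, its global optimum is correct. In this work, we ask whether that optimum can be reached by continuous improvement. For any number of classes and under an explicit mild-noise condition, we show that the set of exact fits is a cube complex determined only by *which* classes are confused with which. When confusions are mutual, one can climb from the uncorrected classifier to the truth *if and only if the confusion graph is chordal*. At lower noise, we list every local optimum of both total variation regularization and volume minimization. We also bound the amount of label smoothing that removes the obstruction, and exhibit a spurious minimum at the noise rate and regularization weight of the standard pair flipping benchmark.

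## 1. Introduction

Can a model that already fits the noisy labels reach the true transition matrix by small steps? One-step methods for learning with label noise are trained by local search, whereas their guarantees concern global optima.

**Background.** Zhang, Niu and Sugiyama (2021) showed that, given anchor points, the models fitting the noisy distribution correspond to the factorizations $T=UV$ of the transition matrix into stochastic matrices. Here $V$ is the estimated noise and $U$ is the noise left in the classifier. They ordered these factorizations by how much $U$ contracts total variation, and suggested reaching the truth $(I,T)$ by moving upward. Volume minimization (Li et al., 2021) searches the same set with another regularizer. Neither work determines whether an upward path exists.

**Methodology.** We describe a factorization by the share of each confusion $i\to j$ that remains in the classifier. Suppose the noise allows $i\to j$ and $j\to k$ but not $i\to k$. While the classifier retains any of the first confusion, the estimated matrix cannot take any of the second, because together they would produce an impossible label. A cycle of such constraints cannot be released. We prove that under mild noise these are the *only* constraints.

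**Our contribution.**

- We determine the set of exact fits up to homeomorphism (Theorem 1).
- For mutual confusions, we show that the order can be climbed exactly when the graph is chordal (Theorem 2).
- At low noise, we find all local optima of both regularizers (Theorem 3).
- We give upper and lower bounds on the label smoothing that reconnects the set (Theorem 4).
- We treat symmetric and pair flipping noise at larger rates (Theorem 5).

## 2. Problem: Climbing the Equivalence Class

In this section, we fix the notation and assumptions. All results concern population objectives.

### 2.1. Exact Fits

There are $K\ge3$ classes. Let $p(X)\in\Delta$ be the clean class-posterior and $\pi=\mathbb E\,p(X)$ the class prior. The noisy class-posterior is $\tilde p=T^\top p$, where $T$ is invertible and stochastic. Stochastic always means row stochastic.

We assume **anchor points**: each basis vector $\mathbf e_i$ lies in the support of the law of $p(X)$. Labels are *deterministic* if $p(X)$ is almost surely a basis vector.

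A model consists of a classifier $f$ with values in $\Delta$ and a stochastic matrix $V$. With $X'$ an independent copy of $X$, put

$$
L_0(f,V)=\mathbb E\,D_{\rm KL}(\tilde p\,\|\,V^\top f),\qquad
R(f)=\mathbb E\,d_{\rm TV}(f(X),f(X')),\qquad
\mathcal L_\gamma=L_0-\gamma R .
$$

If $L_0=0$, the convex hull ${\rm Conv}(V)$ of the rows of $V$ contains the rows of $T$. Hence, as in Zhang et al. (2021), the exact fits are the models $(U^\top p,V)$ with $(U,V)$ in

$$
[T]=\{(U,V): U,V\text{ are stochastic and }UV=T\}.
$$

We write $R(U)$ for $R(U^\top p)$. Their order is

$$
(U,V)\preceq(U',V')\iff d_{\rm TV}(U^\top q,U^\top q')\le d_{\rm TV}(U'^\top q,U'^\top q')\quad\text{for all }q,q'\in\Delta .
$$

The truth is $(I,T)$. The *uncorrected fit* $(T,I)$ is the result of ordinary training on noisy labels.

### 2.2. Relabeling

Let $\rho=\max_i(1-T_{ii})$ be the noise rate. Let $[T]_0$ consist of the pairs in $[T]$ with $V_{ii}>1/2$ for all $i$.

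**Lemma 1 (Alignment).** If $\rho<1/2$, then $[T]$ is the disjoint union of the $K!$ relabelings of the compact set $[T]_0$. On $[T]_0$,

$$
V_{ii}\ge T_{ii},\qquad U_{ii}\ge\frac{1-2\rho}{1-\rho}.
$$

*Proof.* The entry $T_{ii}>1/2$ is an average of column $i$ of $V$, so some row $l$ has $V_{li}\ge T_{ii}$. A row has at most one entry above $1/2$, so $i\mapsto l$ is a bijection. This gives the unique relabeling, the first bound and compactness. After relabeling, $V_{li}\le\rho$ for $l\ne i$. Thus $1-\rho\le T_{ii}\le U_{ii}+(1-U_{ii})\rho$. ∎

### 2.3. Mild Noise

The **confusion graph** $G$ has the directed edge set $E=\{(i,k):i\ne k,\ T_{ik}>0\}$. Confusions are *mutual* if $E$ is symmetric. The matrix $T$ itself need not be symmetric.

**Definition 1 (Mild noise).** $T$ is *mild* if $\rho\le2/5$ and

$$
\delta:=\max_{(i,k):\,T_{ik}>0}\ \frac1{T_{ik}}\sum_{j\ne i,k}\frac{T_{ij}T_{jk}}{T_{jj}}\ \le\ \frac3{16},
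$$

where the maximum includes $i=k$.

In words, every possible transition must outweigh its two-step detours. The constants do not depend on $K$. The following matrices are mild:

- pair flipping with $\rho\le40\%$, for which $\delta=0$;
- any matrix with equal nonzero off-diagonal entries and $\rho\le15\%$, for which $\delta\le\rho/(1-\rho)$;
- $(1-\varepsilon)I+\varepsilon S$, for any stochastic $S$ and all sufficiently small $\varepsilon$.

## 3. Motivation

In this section, we introduce coordinates on $[T]_0$ that expose the obstruction.

### 3.1. Splitting a Confusion

For $(U,V)\in[T]_0$, define a diagonal matrix $D$ and matrices $A,B$ with zero diagonal by

$$
D_{ii}=U_{ii}V_{ii},\qquad A_{ij}=U_{ij}V_{jj},\qquad B_{ij}=U_{ii}V_{ij}\quad(i\ne j).
$$

Then

$$
T=(D+A)D^{-1}(D+B)=D+A+B+AD^{-1}B. \tag{1}
$$

The **share** of an edge $e\in E$ is $s_e=A_e/(A_e+B_e)$. All shares equal $0$ at the truth and $1$ at the uncorrected fit.

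### 3.2. Forcing

**Definition 2 (Forcing).** An edge $(i,j)$ *forces* an edge $(j,k)$, written $(i,j)\Rightarrow(j,k)$, if $T_{ik}=0$. A set $F\subseteq E$ is *self-sustaining* if the edges forced by members of $F$ are exactly the edges of $F$.

The empty set is self-sustaining. It is the only such set precisely when the relation $\Rightarrow$ has no cycle.

All terms of (1) are nonnegative, so $e\Rightarrow e'$ implies $A_eB_{e'}=0$. The shares therefore lie in

$$
\mathcal C(G)=\{s\in[0,1]^E:\ s_e(1-s_{e'})=0\text{ whenever }e\Rightarrow e'\},
$$

which is a union of faces of the cube.

## 4. Main Results

In this section, we show that $\mathcal C(G)$ describes the whole landscape. Omitted proofs are in Appendix A.

### 4.1. The Shape of the Equivalence Class

**Theorem 1 (Structure).** Let $T$ be mild. The share map is a homeomorphism from $[T]_0$ onto $\mathcal C(G)$. Each connected component is contractible and contains the indicator $\mathbf 1_F$ of exactly one self-sustaining set $F$. Every such set occurs.

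At $s=\mathbf 1_F$ we have $V_e=0$ for all $e\in F$. This solution reports that the confusions in $F$ never happen, and leaves them in the classifier.

### 4.2. Climbing the Order

An undirected graph is *chordal* if each cycle of length at least four has a chord.

**Theorem 2 (Chordality).** Let $T$ be mild, with mutual confusions. The following are equivalent:

1. $G$ is chordal.
2. $[T]_0$ is connected.
3. A continuous path in $[T]$, nondecreasing for $\preceq$, leads from $(T,I)$ to $(I,T)$.

The path in statement 3 depends only on $T$, so $R$ is nondecreasing along it for every data distribution. If $G$ is not chordal, no path of exact fits joins $(T,I)$ to any relabeling of the truth, whatever regularizer is used.

### 4.3. Local Optima

Let $\bar\rho$ be the largest off-diagonal row or column sum of $T$. Let $\alpha=\min_i\mathbb P(p_i(X)\ge3/4)$, which is positive by the anchor assumption. On $[T]$, minimizing the volume $|\det V|$ is the same as maximizing $|\det U|$.

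**Theorem 3 (All local optima).** Let $T$ be mild with $\bar\rho\le1/11$. Consider any of the following cases:

- (a) $\Psi=R$ and $\bar\rho\le\alpha^2/(17\max_i\pi_i)$.
- (b) $\Psi=R$, labels are deterministic, $\pi$ is uniform, and $6n\bar\rho<1$, where $n$ is the largest in-degree of $G$.
- (c) $\Psi=\log\det U$, with no further condition.

Then the local maxima of $\Psi$ on $[T]_0$ are exactly the points $\mathbf 1_F$ with $F$ self-sustaining. Every other point is joined to the maximum of its component by a path along which $\Psi$ strictly increases.

Under these conditions, spurious optima are absent exactly when forcing has no cycle. For mutual confusions, this is again chordality.

### 4.4. The Penalized Objective

In practice the fit is penalized rather than constrained. The components still trap descent when $\gamma$ is small. Since $U=TV^{-1}$, we may identify $[T]$ with the set $\mathcal V$ of its second factors.

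**Proposition 1 (Barrier).** Let $T$ be mild, and let $r>0$ be less than half the smallest distance between components of $\mathcal V$. There is $b>0$ with the following property. Suppose $V_t$ is continuous, $\mathcal L_\gamma(f_t,V_t)$ is nonincreasing, and $L_0(f_0,V_0)+\gamma<b$. Then $V_t$ stays within distance $r$ of a single component.

*Proof.* Pinsker's inequality gives $L_0(f,V)\ge\ell(V):=2\,\mathbb E[d_{\rm TV}(\tilde p,{\rm Conv}(V))^2]$. The function $\ell$ is continuous and vanishes only on $\mathcal V$. Let $b>0$ be its minimum over the stochastic matrices at distance at least $r$ from $\mathcal V$. Since $0\le R\le1$, we have $\ell(V_t)\le L_0(f_0,V_0)+\gamma<b$. The $r$-neighborhoods of the components are disjoint, so the claim follows. ∎

The proposition holds for every model class, so a larger network does not remove the barrier.

### 4.5. Label Smoothing

Let $J$ be the all-ones matrix and $S_\eta=(1-\eta)I+\eta J/K$. Label smoothing replaces $T$ by $T'=TS_\eta$. Since $S_\eta$ is known and invertible, learning $T'$ suffices.

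**Theorem 4 (Smoothing).** Let $T$ be mild, $\bar\rho\le1/25$ and $0<\eta\le1/25$.

- (a) If $\eta\ge20K\max_{i\ne k}\sum_{j\ne i,k}T_{ij}T_{jk}$, then $T'$ is mild, $\bar\rho(T')<1/11$, and $[T']_0$ is homeomorphic to a cube.
- (b) If $T_e\ge\tau$ along some forcing cycle of $T$ and $\eta\le K\tau^2/8$, then $(T,S_\eta)$ and $(I,T')$ lie in different components of $[T']_0$.

For pair flipping with $K\rho^2\le1/500$, the smoothing needed is thus between $K\rho^2/8$ and $20K\rho^2$. Part (b) also shows that the obstruction does not require exact zeros. In particular, some bound on $\delta$ is necessary in Theorems 1 and 2, however small $\rho$ is.

## 5. Related Work

Guarantees for transition matrix estimation concern global optimizers (Zhang et al., 2021; Li et al., 2021) or statistical error (de Juan et al., 2026). We know of no earlier description of the local optima of the one-step methods. Lukasik et al. (2020) related label smoothing to loss correction. Its role in Theorem 4 is different.

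Mond, Smith and van Straten (2003) identified stochastic factorizations with simplices nested between two polytopes. They showed that this space can be disconnected and described the planar case completely. Krone and Kubjas (2020) studied isolated factorizations through rigidity theory. Theorem 1 describes the whole space in every dimension, for mild square matrices.

Matrices with only trivial factorizations are called *prime* (Richman and Schneider, 1974; Picci et al., 1998). The two-point answer for pair flipping below belongs to that literature. Vom Ende and Shahbeigi (2024) classified the stochastic primes for $K\le3$ and noted that the zero pattern does not decide primality for $K\ge4$. For mild $T\neq I$ it does. By Theorem 1, $T$ is prime exactly when $\mathcal C(G)=\{\mathbf 0,\mathbf 1\}$, that is, when forcing is strongly connected and $|E|>1$.

Several of our tools are borrowed. Chordal graphs characterize Gaussian elimination without fill-in (Rose, 1970). Equation (2) below is a fractional version of the fixed-point form of incomplete LU factorization (Chow and Patel, 2015). Forcing resembles Gallai's (1967) relation for transitive orientations. When it is acyclic, $\mathcal C(G)$ is the cube complex of order ideals studied by Ardila, Owen and Sullivant (2012).

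## 6. Benchmark Noise Models

In this section, we apply the results to common noise types. We ran no new experiments.

**Shapes.** For mild $T$, Theorem 1 gives the following.

| Noise | Forcing | $[T]_0$ |
|---|---|---|
| Symmetric | none | a cube |
| Adjacent classes on a line | acyclic | contractible |
| Pair flipping | one cycle | 2 points |
| Adjacent classes on a circle, $K\ge4$ | two disjoint cycles | 4 points |
| All pairs except a perfect matching $i\leftrightarrow\bar i$ | disjoint 4-cycles | $2^{K(K-2)/4}$ points |

In the last row, $(i,j)$ forces only $(j,\bar i)$, so the $K(K-2)$ edges split into cycles of length four. With ten classes, deleting one confusion per class from symmetric noise turns a cube into $2^{20}$ isolated solutions.

**Larger noise rates.** For the two most common models, direct arguments go beyond Theorem 3.

**Theorem 5 (Symmetric and pair flipping noise).** Let labels be deterministic.

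- (a) For symmetric noise with $0<\rho<1/3$ and any prior, $(I,T)$ is the only local maximum of $R$ on $[T]_0$.
- (b) Let $\pi$ be uniform, $T_{ii}=1-\rho$ and $T_{i,i+1}=\rho$, with indices modulo $K$. Suppose $0<\rho<1/2$ and $0<\gamma\le\rho/4$. Put $P(V)=\inf_f\mathcal L_\gamma(f,V)$, over all measurable $f$. Then $V=I$ is a strict local minimum of $P$, and $P(I)>P(T)$.

**Reported results.** Part (b) includes the values $\rho=0.4$ and $\gamma=0.1$ used by Zhang et al. (2021). In the units of their Table 2, the estimate $V=I$ has error $40$. Their gradient-based method has error $39.29$ on MNIST and $37.79$ on CIFAR-100, which is consistent with this minimum. On CIFAR-10 the error is $1.56$. Our theorem does not predict which basin a run enters.

## 7. Conclusion

Under mild noise, the confusion graph decides whether the true transition matrix can be reached through exact fits. Forcing cycles are the only obstruction, and at low noise they account for every spurious optimum. Enough label smoothing removes them. We have not optimized the constants, and a description for arbitrary $T$ remains open.

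## A. Proofs

### A.1. Proof of Theorem 1

Let $\Omega=\{W:\frac34T\le W\le T\}$, with entrywise inequalities. Given $s\in[0,1]^E$ and $W\in\Omega$, let $D$ be the diagonal part of $W$. Put $A_e=s_eW_e$ and $B_e=(1-s_e)W_e$ on $E$, and zero elsewhere. Consider the equations

$$
W_{ik}=T_{ik}-(AD^{-1}B)_{ik}\qquad\text{for all }(i,k)\text{ with }T_{ik}>0. \tag{2}
$$

**Lemma 2.** If $T$ is mild, then (2) has a unique solution $W(s)\in\Omega$ for each $s\in[0,1]^E$. It depends smoothly on $s$.

*Proof.* For $T_{ik}>0$, we have $0\le(AD^{-1}B)_{ik}\le\frac43\delta T_{ik}\le\frac14T_{ik}$. So the right side of (2) maps $\Omega$ to itself.

Use the maximum norm in the coordinates $W_{ik}/T_{ik}$. On $[\frac34,1]^3$, the gradient of $(u,v,w)\mapsto uv/w$ has $\ell_1$ norm at most $\frac43+\frac43+\frac{16}9=\frac{40}9$. The Jacobian of the map therefore has norm at most $\frac{40}9\delta\le\frac56$. The contraction principle and the implicit function theorem give the claim. ∎

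**Lemma 3.** If $T$ is mild, the share map is a homeomorphism $[T]_0\to\mathcal C(G)$.

*Proof.* Take $(U,V)\in[T]_0$, form $D,A,B$ as in Section 3.1, and let $W=D+A+B$. By (1), $W\le T$. By Lemma 1, $m:=\min_jD_{jj}/T_{jj}\ge1/3$. Equation (1) then gives

$$
W_{ik}\ge(1-\delta/m)\,T_{ik}.
$$

On the diagonal this yields $m(1-m)\le\delta\le3/16$, so $m\le1/4$ or $m\ge3/4$. Hence $m\ge3/4$ and $W\in\Omega$. The shares are thus defined and continuous, they lie in $\mathcal C(G)$, and $W=W(s)$.

Conversely, take $s\in\mathcal C(G)$ and $W=W(s)$. Identity (1) holds by (2) where $T_{ik}>0$, and by the forcing constraints where $T_{ik}=0$. Let $\Lambda$ be the diagonal matrix of row sums of $D+B$, and set

$$
V=\Lambda^{-1}(D+B),\qquad U=(D+A)D^{-1}\Lambda. \tag{3}
$$

Both are nonnegative, $UV=T$ and $V\mathbf 1=\mathbf 1$. Hence $U\mathbf 1=UV\mathbf 1=\mathbf 1$. Also $D_{ii}\ge\frac34\cdot\frac35>\frac25\ge\sum_kB_{ik}$, so $V_{ii}>1/2$. Since $\Lambda_{ii}=U_{ii}$ in both constructions, they are mutually inverse. Both are continuous. ∎

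**Lemma 4.** The components of $\mathcal C(G)$ are indexed by the self-sustaining sets $F$. The component of $F$ deformation retracts to $\mathbf 1_F$ by lowering one coordinate at a time.

*Proof.* Call an edge *cyclic* if it lies on a forcing cycle. If $s_e>0$, then $s=1$ on every edge reachable from $e$ in one or more forcing steps. In particular, cyclic edges have share $0$ or $1$.

Let $F(s)$ be the set of edges reachable from the cyclic edges of share $1$. This set is self-sustaining and locally constant in $s$, and $s=1$ on it. Conversely, a self-sustaining $F$ satisfies $\mathbf 1_F\in\mathcal C(G)$. Following predecessors inside $F$ always leads to a cycle, so $F(\mathbf 1_F)=F$.

Fix $F$, and consider all $s$ with $F(s)=F$. Cyclic edges outside $F$ have share $0$. List the noncyclic edges outside $F$ so that forcing goes forward in the list, and scale their shares to zero in that order. No edge of $F$ forces an edge outside $F$. So when a share is lowered, all its predecessors already have share $0$, and the constraints are preserved. This retraction is continuous in $s$ and ends at $\mathbf 1_F$. ∎

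Lemmas 3 and 4 prove Theorem 1. ∎

### A.2. Proof of Theorem 2

Suppose $G$ has a chordless cycle of length at least four. Its edges, oriented consistently, form a forcing cycle. Then $F(\mathbf 1)\ne\emptyset=F(\mathbf 0)$, so statements 2 and 3 fail by Theorem 1 and Lemma 1.

Now let $G$ be chordal. By Fulkerson and Gross (1965), the classes can be numbered so that the higher-numbered neighbors of each class are pairwise adjacent. Thus $(i,j)$ never forces $(j,k)$ when $j<\min(i,k)$. A forcing cycle would violate this at its lowest-numbered class. Statement 2 follows.

For statement 3, set $s_{ij}=1$ if $i>j$ and $s_{ij}=0$ otherwise. The same property shows that $s\in\mathcal C(G)$. By (3), $T$ is a product of a lower and an upper triangular stochastic matrix, both with positive diagonals.

A lower triangular stochastic matrix $M$ equals $M_1M_2\cdots M_K$, where $M_i$ is the identity with its $i$th row replaced by that of $M$. For an upper triangular matrix, reverse the order. A nonidentity factor has the form $I+N$ with $N^2=-cN$ and $c=1-M_{ii}\in(0,1)$. For $\theta\ge0$, the matrix

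$$
e^{\theta N}=I+c^{-1}(1-e^{-c\theta})N
$$

is stochastic, and it equals $I+N$ at $\theta=-c^{-1}\log(1-c)$.

After rescaling, $T=e^{N_1}\cdots e^{N_m}$, where each $e^{\theta N_a}$ is stochastic for $\theta\ge0$. For $a=m,\dots,1$ in turn, let $\theta$ run from $0$ to $1$ in

$$
U=e^{N_1}\cdots e^{N_{a-1}}e^{(1-\theta)N_a},\qquad V=e^{\theta N_a}e^{N_{a+1}}\cdots e^{N_m}.
$$

This is a path in $[T]$ from $(T,I)$ to $(I,T)$. An earlier $U$ equals any later one multiplied on the right by a stochastic matrix. Stochastic matrices contract total variation, so the path is nondecreasing. ∎

### A.3. Proof of Theorem 3

Extend $U$ in (3) to all $s\in[0,1]^E$ by

$$
U_{ij}=A_{ij}(1+b_j)\quad(i\ne j),\qquad b_j=\sum_kB_{jk}/D_{jj},
$$

with the diagonal chosen to give unit row sums. We show that $\Psi(U(s))$ strictly decreases in each coordinate of $s$. The theorem then follows from Lemma 4.

Since $D_{jj}\ge2/3$, the row sums of $D^{-1}B$ and the column sums of $AD^{-1}$ are at most $\beta:=\frac32\bar\rho\le\frac16$. So the off-diagonal row and column sums of $U$ are at most $u:=\frac76\bar\rho$. For $e=(i,k)$, let $H_e=\mathbf e_i(\mathbf e_k-\mathbf e_i)^\top$.

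**Lemma 5.** For every $s$ and $e$,

$$
\frac{\partial U}{\partial s_e}=c\Big(H_e+\sum_{e'\in E}\nu_{e'}H_{e'}\Big),
$$

where $c>0$, $\sum_{e'}|\nu_{e'}|\le6\bar\rho$, and $\nu_{e'}=0$ whenever $U_{e'}=0$.

*Proof.* Dots denote $\partial/\partial s_e$, and $|\cdot|$ is the sum of absolute entries. For $e=(i,k)$, write

$$
\dot A=W_e\mathbf e_i\mathbf e_k^\top+A',\qquad \dot B=-W_e\mathbf e_i\mathbf e_k^\top+B',
$$

where $A'_{e'}=s_{e'}\dot W_{e'}$ and $B'_{e'}=(1-s_{e'})\dot W_{e'}$. Then $|A'|+|B'|+|\dot D|=|\dot W|$. Differentiating (2) gives

$$
|\dot W|\le\beta|\dot A|+\beta|\dot B|+\beta^2|\dot D|\le\beta(2W_e+|\dot W|),
$$

so $|\dot W|\le\frac{12}5\beta W_e$. For $l\ne j$,

$$
\dot U_{lj}=\dot A_{lj}(1+b_j)+\frac{A_{lj}}{D_{jj}}\Big(\sum_h\dot B_{jh}-b_j\dot D_{jj}\Big).
$$

Separate the term $c=(1+b_k)W_e$ in position $e$. The remainder vanishes wherever the share is zero. Its total size is at most $\beta W_e+(1+\beta)|\dot W|\le4\beta W_e\le6\bar\rho c$. ∎

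Each $\Psi$ is either smooth, or convex and Lipschitz. Its one-sided derivative $\Psi'(U;\cdot)$ is therefore sublinear and obeys the chain rule. By Lemma 5, it suffices to find $w_->6\bar\rho\,w_+$ such that

$$
\Psi'(U;H_e)\le-w_-\quad\text{for all }e\in E,\qquad \Psi'(U;\pm H_e)\le w_+\quad\text{whenever }U_e>0. \tag{4}
$$

**Case (a).** Let $z=p(X)-p(X')$ and $\xi=U^\top z-z$, so that $R(U)=\frac12\mathbb E\|z+\xi\|_1$. Put $\mu=2\max_i\pi_i$. Then $\mathbb E|z_i|\le\mu$, $\mathbb E|\xi_i|\le2u\mu$, and $|\xi_i|\le2u<1/2$.

For $e=(i,k)$, the derivative $R'(U;H_e)$ is the expectation of the right derivative at $h=0$ of

$$
\tfrac12|z_i+\xi_i-hz_i|+\tfrac12|z_k+\xi_k+hz_i|.
$$

This expression is $|z_i|$-Lipschitz in $h$, so we may take $w_+=\mu$. Its right derivative is at most $0$ if $|z_i|>|\xi_i|$, and at most $|\xi_i|$ otherwise.

With probability at least $2\alpha^2$, one of $X,X'$ has $p_i\ge3/4$ and the other has $p_k\ge3/4$. Then $z_i$ and $z_k$ have opposite signs and magnitudes at least $1/2$, and the derivative is $-|z_i|\le-1/2$. So we may take $w_-=\alpha^2-2u\mu$. The inequality $w_->6\bar\rho\,w_+$ reads $\alpha^2>\frac{50}3\bar\rho\max_i\pi_i$, which holds.

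**Case (b).** For deterministic labels,

$$
R(U)=1-\sum_i\pi_i^2-\sum_k\sum_{i\ne j}\pi_i\pi_j\min(U_{ik},U_{jk}), \tag{5}
$$

where the inner sum is over ordered pairs. The diagonal entry is the strict maximum of each column, so it never attains a minimum in (5). Raising $U_{ik}$ raises at least the two terms pairing $i$ with $k$. At most $n$ other entries of column $k$ are positive. Thus (4) holds with $w_-=2/K^2$ and $w_+=2n/K^2$.

**Case (c).** For $e=(i,k)$, the derivative is $(U^{-1})_{ki}-(U^{-1})_{ii}$. The absolute column sums of $U-I$ are at most $2u$. Hence those of $U^{-1}-I$ are at most $\zeta=2u/(1-2u)$, and (4) holds with $w_\pm=1\pm\zeta$. Finally, $w_-/w_+=1-\frac{14}3\bar\rho>6\bar\rho$, because $\bar\rho\le1/11$. ∎

### A.4. Proof of Theorem 4

We have $T'=(1-\eta)T+\eta J/K$ and $\bar\rho(T')\le0.08$. For $i\ne k$, using $2\bar\rho+\eta\le0.12$,

$$
\sum_{j\ne i,k}T'_{ij}T'_{jk}\le(1-\eta)^2\sum_{j\ne i,k}T_{ij}T_{jk}+0.12\,\frac\eta K. \tag{6}
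$$

**(a)** The right side of (6) is at most $0.17\eta/K\le0.17\,T'_{ik}$. The off-diagonal ratios in Definition 1 are therefore at most $0.17/0.92<3/16$. The diagonal ratios are at most $(0.08/0.92)^2$. So $T'$ is mild. It has no zeros, hence no forcing, and Theorem 1 applies.

**(b)** Take any point of $[T']_0$ and form $D,A,B$. Lemma 1 gives $0.84\le D_{jj}\le1$. For an edge $e$ of the cycle, mildness of $T$ bounds the right side of (6) by $\frac3{16}T'_e$. Hence (1) gives

$$
A_e+B_e\ge\Big(1-\frac{3/16}{0.84}\Big)T'_e\ge0.74\,\tau .
$$

So $s_e$ is defined and continuous on $[T']_0$.

For consecutive edges $e\Rightarrow e'$ of the cycle, (1) also gives $A_eB_{e'}\le\eta/K\le\tau^2/8$. Thus $s_e(1-s_{e'})<1/4$, and $s_e\ge1/2$ implies $s_{e'}>1/2$. Going around the cycle shows that $s_e$ never equals $1/2$.

At $(I,T')$ we have $s_e=0$. At $(T,S_\eta)$ we have $A_e\ge0.96\tau>\eta/K\ge B_e$, so $s_e>1/2$. The two points lie in different components. ∎

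### A.5. Proof of Theorem 5

**(a)** Write $T=\lambda I+\epsilon J$, where $\epsilon=\rho/(K-1)$ and $\lambda=1-K\epsilon>0$. Then $T^{-1}=(I-\epsilon J)/\lambda$. Take $(U,V)\in[T]_0$ with $U\ne I$, and set

$$
U_h=(1-h)U+hI,\qquad V_h=U_h^{-1}T .
$$

Both have unit row sums. Since $U^{-1}=VT^{-1}$, the derivative of $V_h$ at $h=0$ is

$$
V-U^{-1}V=V+(\epsilon JV-V^2)/\lambda .
$$

By Lemma 1, $U_{ll}\ge u_0:=(1-2\rho)/(1-\rho)>1/2$. Hence $V_{lj}\le\epsilon/u_0$ for $l\ne j$. If $V_{ij}=0$, then

$$
(V^2)_{ij}=\sum_{l\ne i,j}V_{il}V_{lj}\le\frac{\rho\epsilon}{u_0}<(1-\rho)\epsilon\le\epsilon(JV)_{ij}.
$$

So every zero entry of $V$ has positive derivative, and $(U_h,V_h)\in[T]_0$ for small $h>0$. The diagonal entries dominate their columns, so the last sum in (5), which is positive, is multiplied by $1-h$. Thus $R(U_h)>R(U)$. The truth is a global maximum by (5).

**(b)** For every $f$,

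$$
R(f)=1-\sum_j\mathbb E\min(f_j(X),f_j(X'))\le1-\sum_j(\mathbb Ef_j)^2\le1-\frac1K .
$$

Equality holds for $f=p$, so $P(T)=-\gamma(1-1/K)$ is the global minimum. Direct calculation gives $R(\tilde p)=1-(1+2\rho)/K$. By Pinsker's inequality, $L_0(f,I)\to0$ forces $R(f)\to R(\tilde p)$. Hence $P(I)>P(T)$.

*Step 1: competitive classifiers are close to $\tilde p$.* Below, $o(1)$ refers to $V\to I$ and is uniform in $f$. In computing $P(V)$, we need only consider $f$ with $\mathcal L_\gamma(f,V)\le\mathcal L_\gamma(\tilde p,V)$. These satisfy

$$
L_0(f,V)\le\frac{2\gamma\rho}K+o(1)\le\frac{\rho^2}{2K}+o(1).
$$

Let $Y$ be the clean label. Since $V^\top f-f=o(1)$, the inequalities of Pinsker and Jensen give, for every class $y$,

$$
\mathbb E\,d_{\rm TV}(f,\tilde p)\le\frac\rho{2\sqrt K}+o(1),\qquad
\mathbb E[d_{\rm TV}(f,\tilde p)\mid Y=y]\le\frac\rho2+o(1).
$$

Put $a_{ij}=\mathbb E[f_i\mathbf 1\{T_{Yj}=0\}]$. Since $K\ge3$, for $i\ne j$ some class $y$ has $T_{yi}\ge\rho$ and $T_{yj}=0$. Therefore

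$$
a_{ij}\ge\frac\rho{2K}-o(1),\qquad \mathbb Ef_i\le\frac1K+\frac\rho{2\sqrt K}+o(1)\le0.48+o(1). \tag{7}
$$

*Step 2: comparison with a model using $V=I$.* Let $g=V^\top f$, and let $m=\sum_{j:T_{Yj}=0}g_j$ be its mass on impossible labels. As $L_0$ is finite, $m<1$ almost surely. Define a classifier by

$$
h_j=g_j\mathbf 1\{T_{Yj}>0\}/(1-m).
$$

It is a function of $X$ because labels are deterministic. Then

$$
L_0(f,V)-L_0(h,I)=-\mathbb E\log(1-m)\ge\mathbb Em,\qquad \mathbb Em\ge\sum_{i\ne j}V_{ij}a_{ij}.
$$

The event $\{T_{Yj}>0\}$ has probability $2/K$. Off this event $h_j=0$, and on it

$$
h_j=g_j+mh_j\le f_j+\sum_{i\ne j}V_{ij}f_i+mh_j .
$$

The quantity $\min(h_j(X),h_j(X'))$ is nonzero only when the event holds for both instances. Summing over $j$ gives

$$
R(f)-R(h)\le\frac4K\Big(\mathbb Em+\sum_{i\ne j}V_{ij}(\mathbb Ef_i-a_{ij})\Big).
$$

Since $4\gamma/K\le\rho/K<1$, these bounds and (7) yield

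$$
\mathcal L_\gamma(f,V)-\mathcal L_\gamma(h,I)\ge\sum_{i\ne j}V_{ij}\Big(a_{ij}-\frac{4\gamma}K\mathbb Ef_i\Big)\ge\frac\rho K\big(0.02-o(1)\big)\sum_{i\ne j}V_{ij}.
$$

Finally, $\mathcal L_\gamma(h,I)\ge P(I)$. Taking the infimum over $f$ shows that $P(V)>P(I)$ for all stochastic $V\ne I$ near $I$. ∎
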